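# The maximum spurious correlation of composite features in high-dimensional interaction models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interaction features outnumber main-effect features and therefore reach larger spurious correlations. Luo and Chen (2021) proposed to remove this imbalance by searching over the composite features $\{X_j,X_k,X_jX_k\}$. We ask how large the best spurious composite feature is, and what it is made of. We consider composite features of any fixed connected shape, a sub-Gaussian noise response and locally dependent covariates. Under design and growth conditions, the maximum of $nR^2$ has a Gumbel limit in which the Bonferroni intensity is multiplied by the Dirichlet probability of an explicit polytope. For the triple above, this factor is $\sqrt2-1$, and the interaction is the strongest member of the winning triple with limiting probability $(1+\sqrt2)/3$. Under weak hierarchy, the best spurious model of a fixed size is a star. We also find the limiting probability that the sequential interaction group selection (SIGS) method selects the true model, for i.i.d. bounded covariates, fixed generic coefficients and $(\ln p)^4=o(n)$. It follows an arcsine law and can be zero, which contradicts the consistency theorem stated for the method. In the same setting we determine the smallest penalty that restores consistency.

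*Key Words:* composite feature, extended BIC, extreme values, hierarchy principle, high-dimensional interaction models, spurious correlation.

## 1 Introduction

Searches for interactions among many covariates are routine in genetics. They are usually based on the model

$$Y=\beta_0+\sum_{j=1}^p\xi_jX_j+\sum_{1\le j<k\le p}\xi_{jk}X_jX_k+\epsilon. \tag{1}$$

We call each $X_j$ and each $X_jX_k$ a simple feature, and a set of simple features a composite feature. When $Y$ is pure noise, the largest value of $nR^2$ is about $2\ln p$ among main effects and about $4\ln p$ among interactions. A procedure that treats the two kinds alike is therefore drawn to false interactions.

One response is to impose the hierarchy principle; see Bien et al. (2013) and Hao and Zhang (2014). The strong version admits an interaction only with both parent main effects, and the weak version only with at least one. Another response is to search over the triples $\mathcal Z_{jk}=\{X_j,X_k,X_jX_k\}$. Such groups occur in the two-locus scans of Marchini et al. (2005) and the group lasso of Lim and Hastie (2015). Luo and Chen (2021) argued that all triples have the same status, so that the imbalance disappears. Their SIGS method selects triples by multiple correlation and then selects simple features within them.

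This argument leaves a question open: what does a search over composite features find when it finds noise? The answer determines the correct threshold for the search. It also determines what a later step will see when it takes a selected group apart.

For main-effect models, spurious correlations are well understood. Zhang (2017) gave limit laws for the best single covariate. Fan et al. (2018) treated the best subset of a given size and showed that, for uncorrelated covariates and a fixed size, it behaves like a sum of top order statistics. Gong et al. (2019) gave an upper bound for the best pair. Kuriki et al. (2014) approximated the tail of a chi-square field indexed by pairs of linked loci. These results do not give the law of the best triple, because triples overlap and cannot be assembled freely from the best simple features.

Related problems have been studied in probability. Cheng et al. (2022) found the leading order of the heaviest copy of a balanced graph with independent symmetric edge weights, and Frieze et al. (2018) found limit laws for the lightest copy with nonnegative weights. Heiny et al. (2026) studied the maximum of a Gaussian field indexed by pairs. The closest work is that of Bolthausen and Kistler (2009) on sums of Gaussian variables indexed by subsets of coordinates. We borrow their device of discarding configurations in which a partial sum is too large. In their model, an extreme value splits among its terms in asymptotically deterministic proportions. The truncation then changes the limit only at critical parameter values, by a Gaussian orthant probability. For multiple correlations the proportions remain random, and the truncation matters for every connected shape with more than one feature.

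In this article we obtain the joint limit law of the size and the composition of the extreme composite features of any fixed connected shape. Under the design conditions of Section 2.2, the result for triples and a noise response is

$$P\Big(\max_{j<k}nR^2(\mathcal Z_{jk})-4\ln p-\ln\ln p\le x\Big)\to\exp\Big\{-\frac{2-\sqrt2}{\sqrt\pi}\,e^{-x/2}\Big\}. \tag{2}$$

The imbalance survives inside the winning triple, whose strongest member is the interaction about $80\%$ of the time in the limit.

A related effect occurs when there is a signal. A true main effect that is selected alone must enter with a partner, and the search chooses the partner for its spurious correlation. For i.i.d. bounded covariates and fixed generic coefficients, we compute the limiting probability that the second step of SIGS removes this partner. In the model $Y=X_1+\epsilon$ with $p=n$, the limit is zero.

Section 2 states the main results, and Section 3 works them out in examples. The technical proofs are in the supplement that follows the references.

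## 2 Correlation search among composite features

We first describe composite features of a general shape. We then give their limit law under noise, and finally turn to the SIGS method.

### 2.1 Issues on the status of composite features

Fix a maximal interaction order $d$. We identify a simple feature with its set of parents, a nonempty set $f\subset\{1,\dots,p\}$ with $|f|\le d$. It is represented by an $n\times m_{|f|}$ matrix $U_f$ whose columns are orthonormal and orthogonal to $\mathbf 1$. For numerical covariates, $m_l=1$ and $U_f$ is the standardized product of the centered parents. For three-level factors such as genotypes, $m_l=2^l$.

For a set $F$ of simple features, let $U_F=(U_f)_{f\in F}$ and $G_F=U_F^\top U_F$. Let $P_F$ be the projection onto the columns of $U_F$, and put
$$R^2(F)=\|P_F\boldsymbol y\|^2/\|\boldsymbol y-\bar y\mathbf 1\|^2 .$$

A *shape* $\mathcal H$ is a collection of simple features whose union is $\{1,\dots,v\}$. It is *connected* if $\{1,\dots,v\}$ cannot be split into two nonempty parts with every feature inside one part. Write $D=\sum_{f\in\mathcal H}m_{|f|}$, and let $\mathrm{aut}(\mathcal H)$ be the number of permutations of $\{1,\dots,v\}$ that preserve $\mathcal H$.

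A *copy* $\mathcal Z$ of $\mathcal H$ is its image under an injection into $\{1,\dots,p\}$. We label each copy by one such injection, chosen in advance. The triples are the copies of $\{\{1\},\{2\},\{1,2\}\}$. Define
$$T(\mathcal H)=\max_{\mathcal Z}nR^2(\mathcal Z),\qquad w_f(\mathcal Z)=\frac{R^2(\{f\})}{\sum_{g\in\mathcal Z}R^2(\{g\})}.$$
We call $w(\mathcal Z)$ the vector of *shares*. It lies in the probability simplex indexed by $\mathcal H$.

For a copy chosen in advance, with orthogonal features and normal noise, the shares follow the Dirichlet law $\Pi_{\mathcal H}$ with parameters $(m_{|f|}/2)_{f\in\mathcal H}$. The winning copy is different. Its value of $nR^2$ is about $2v\ln p$. But the part supported on a subset $A$ of its covariates has only about $p^{|A|}$ possible positions, so it cannot contribute much more than $2|A|\ln p$. This suggests the polytope
$$\Delta(\mathcal H)=\Big\{w:\ w(A)\le\frac{|A|}{v}\ \text{ for all }A\subset\{1,\dots,v\}\Big\},\qquad w(A)=\sum_{f\in\mathcal H,\,f\subset A}w_f,$$
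and the constant
$$\theta(\mathcal H)=\Pi_{\mathcal H}\{\Delta(\mathcal H)\}.$$

If $\mathcal H$ is connected, then $\theta(\mathcal H)>0$. To see this, let each covariate divide a mass $1/v$ equally among the features that contain it. The resulting $w$ is positive, and connectedness gives $w(A)<|A|/v$ for every nonempty proper $A$.

If $\mathcal H$ has more than one feature, then $\theta(\mathcal H)<1$. In that case some feature lies in a proper subset $A$, and $w(A)$ has a nondegenerate beta law.

### 2.2 The limit law of the maximum spurious correlation

In this subsection $\boldsymbol y=\beta_0\mathbf 1+\boldsymbol\epsilon$, the design is nonrandom, and $n,p\to\infty$. We assume the following conditions.

**C1.** There is a graph on $\{1,\dots,p\}$ of maximum degree $p^{o(1)}$ and a sequence $\nu=o(1/\ln p)$ such that $\|U_f^\top U_g\|\le\nu$ whenever $f$ and $g$ are *separated*. This means that some index belonging to exactly one of $f,g$ has no neighbor in $f\cup g$.

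**C2.** For each fixed $m$, the eigenvalues of $G_F$, $|F|\le m$, are bounded away from zero.

**C3.** The errors are i.i.d. with mean zero and variance $\sigma^2>0$, $Ee^{t\epsilon^2}<\infty$ for some $t>0$, and $\ln p=o(\sqrt n)$. Either the errors are normal, or the entries of the $U_f$ are uniformly $o\{(\ln p)^{-3/2}(\ln n)^{-1/2}\}$.

For a connected shape put
$$b_{\mathcal H}=2v\ln p+(D-2)\ln\ln p,\qquad c_{\mathcal H}=\frac{v^{D/2-1}}{\mathrm{aut}(\mathcal H)\,\Gamma(D/2)}.$$

**Theorem 1.** *Assume C1–C3 and let $\mathcal H$ be a fixed connected shape. The point process*
$$\big\{\big(nR^2(\mathcal Z)-b_{\mathcal H},\ w(\mathcal Z)\big):\ \mathcal Z\text{ a copy of }\mathcal H\big\}$$
*converges weakly, on the product of $(-\infty,\infty]$ and the simplex, to a Poisson process with intensity*
$$\tfrac12c_{\mathcal H}e^{-x/2}\,dx\ \times\ 1\{w\in\Delta(\mathcal H)\}\,\Pi_{\mathcal H}(dw). \tag{3}$$
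*In particular,*
$$P\{T(\mathcal H)-b_{\mathcal H}\le x\}\to\exp\{-\theta(\mathcal H)\,c_{\mathcal H}\,e^{-x/2}\},$$
*and the shares of the winning copy converge in law to $\Pi_{\mathcal H}$ conditioned on $\Delta(\mathcal H)$. For finitely many non-isomorphic connected shapes, the convergence is joint and the limits are independent.*

The number of copies times $P(\chi_D^2>b_{\mathcal H}+x)$ tends to $c_{\mathcal H}e^{-x/2}$. A Bonferroni scan of nominal level $\alpha$ therefore has limiting size $1-e^{-\theta(\mathcal H)\alpha}$. The last assertion of the theorem shows that the scans over main effects, interactions and triples are asymptotically independent, although the triples consist of the very features used in the other two scans.

The next theorem covers all remaining shapes. Let $t_1<t_2<\cdots$ be the arrival times of a Poisson process of rate one, and let $(t_{i,l})_{l\ge1}$ be independent copies of this sequence.

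**Theorem 2.** *Assume C1–C3. Let the fixed shape $\mathcal H$ have $r_i$ connected components isomorphic to $\mathcal H_i$, $i=1,\dots,q$, where the $\mathcal H_i$ are non-isomorphic. Then*
$$T(\mathcal H)-\sum_{i=1}^qr_ib_{\mathcal H_i}\ \xrightarrow{d}\ 2\sum_{i=1}^q\sum_{l=1}^{r_i}\ln\frac{\theta(\mathcal H_i)c_{\mathcal H_i}}{t_{i,l}} .$$
*In particular, if $\mathcal H$ has $r$ components in all, then $T(\mathcal H)=2v\ln p+(D-2r)\ln\ln p+O_P(1)$.*

A few comments on the conditions are in order. C1 allows strong correlation between neighboring covariates, and the limits do not depend on it. C2 is a sparse eigenvalue condition.

The design conditions hold with probability tending to one for many random designs that are independent of the errors. Suppose that:

- the rows are i.i.d. and $(\ln p)^3\ln n=o(n)$;
- the covariates, or their dummy variables, are centered and uniformly bounded;
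- the covariates are finitely dependent, or form independent blocks of size $p^{o(1)}$;
- the population version of C2 holds.

Then separated features have covariance zero, and Hoeffding's inequality gives $\nu=O_P(\sqrt{\ln p/n})$. The entries of the $U_f$ are $O_P(n^{-1/2})$.

### 2.3 The asymptotic selection probability of the SIGS method

We return to model (1), with set of relevant simple features $s_0$. The response and all feature vectors are centered, and RSS denotes the residual sum of squares of the current model. The SIGS method has two procedures.

*Selection of triples.* Start from $\mathcal Z^*=\emptyset$. Find the unselected triple with the largest multiple correlation with the current residual. Add its features to $\mathcal Z^*$ if this lowers
$$n\ln(\mathrm{RSS}/n)+|\mathcal Z^*|\ln n+2\Big(1-\frac{\ln n}{2\ln N}\Big)\ln\binom Nm, \tag{4}$$
where $N=p(p-1)/2$ and $m$ is the number of selected triples. Repeat until a triple is refused.

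*Selection of simple features.* Start again from the empty model. Find the unselected feature of $\mathcal Z^*$ that is most correlated with the current residual. Add it if this lowers $n\ln(\mathrm{RSS}/n)+\mathrm{pen}(k)$, where $k$ is the model size. Repeat until a feature is refused or none is left, and call the result $s^*$. Luo and Chen take
$$\mathrm{pen}(k)=k\ln n+2\Big(1-\frac{\ln n}{2\ln M}\Big)\ln\binom Mk,\qquad M=|\mathcal Z^*|. \tag{5}$$

We work from their accepted manuscript. It prints the binomial coefficients in (4) and (5) without logarithms, and we have restored these as in the extended BIC of Chen and Chen (2008). We assume the following conditions.

**D1.** The entries of the covariate matrix are i.i.d. with a fixed bounded law of mean zero and variance one. The errors are independent of them and are i.i.d. with mean zero, variance $\sigma^2>0$ and $Ee^{t\epsilon^2}<\infty$ for some $t>0$. Moreover, $p\to\infty$ and $(\ln p)^4=o(n)$.

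**D2.** The nonempty set $s_0$ and its coefficients do not depend on $n$. Distinct subsets of $s_0$ have distinct sums of $\xi_f^2$.

Define the *population path* as follows. Start from $\mathcal R=s_0$. Among the sets $\mathcal R\cap\mathcal Z_{jk}$, remove from $\mathcal R$ the one with the largest sum of $\xi_f^2$, and repeat until $\mathcal R$ is empty.

The removed set determines its triple unless it is a single main effect $\{X_j\}$. We call that case a *lone step*. At a lone step, maximality shows that $X_j$ is the only main effect in $\mathcal R$ and that no interaction in $\mathcal R$ involves $X_j$. Hence there is at most one lone step. Let $\tau^2$ be the sum of $\xi_f^2$ over the features that remain after it.

From now on, $M$ is the number of simple features in the triples of the population path, the partner in a lone step being counted as a new covariate. The proof shows that $|\mathcal Z^*|=M$ with probability tending to one.

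**D3.** The penalty is a nonrandom function of $n,p,|\mathcal Z^*|$ and $k$. When $|\mathcal Z^*|=M$, its increments in $k$ are $o(n)$, and, if $M>|s_0|$, $\lambda_n=\mathrm{pen}(|s_0|+1)-\mathrm{pen}(|s_0|)\to\infty$.

Let
$$\Psi(x)=\begin{cases}1,&x\le1/2,\\[2pt] 1-\dfrac4\pi\arccos\dfrac1{\sqrt{2x}},&1/2<x<1,\\[6pt] 0,&x\ge1.\end{cases}$$

**Theorem 3.** *Assume D1–D3. If the population path has no lone step, then $P(s^*=s_0)\to1$. If it has a lone step, then*
$$P(s^*=s_0)-\Psi\Big(\frac{\sigma^2}{\sigma^2+\tau^2}\cdot\frac{\ln p}{\lambda_n}\Big)\to0 .$$

The partner in a lone step is the best of about $p$ candidates. Its spurious contribution is divided between $X_k$ and $X_jX_k$ according to a uniform angle, and both parts must fall below $\lambda_n$. Effects that are not yet selected act as extra noise in the search, as they do in the analysis of Su (2018). Here this helps: they divert the choice of partner from $\boldsymbol\epsilon$, and they have been fitted by the time the partner is tested.

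## 3 Examples

The examples below are exact consequences of the theorems. We report no simulations and claim no rates of convergence. Write $L=\ln p$.

**Two covariates.** Under C1–C3, Theorem 1 gives the following constants. The first row is the known law for main effects (Zhang, 2017; Fan et al., 2018).

| Composite feature | $b_{\mathcal H}$ | $\theta(\mathcal H)$ | $\theta(\mathcal H)c_{\mathcal H}$ |
|---|---|---|---|
| $X_j$ | $2L-\ln L$ | $1$ | $\pi^{-1/2}$ |
| $X_jX_k$ | $4L-\ln L$ | $1$ | $(8\pi)^{-1/2}$ |
| $X_j,\ X_jX_k$ | $4L$ | $1/2$ | $1/2$ |
| $X_j,\ X_k,\ X_jX_k$ | $4L+\ln L$ | $\sqrt2-1$ | $(2-\sqrt2)\pi^{-1/2}$ |
| Two genotypes, full model ($D=8$) | $4L+6\ln L$ | $3/4$ | $1/2$ |

In the third row, the only constraint is $w_1\le1/2$, and $w_1$ has a symmetric law.

For the triple, $\Pi_{\mathcal H}$ is the law of $(u_1^2,u_2^2,u_3^2)$ with $u$ uniform on the unit sphere. The polytope excludes the disjoint events $u_1^2>1/2$ and $u_2^2>1/2$. Since $u_1$ is uniform on $[-1,1]$, each has probability $1-2^{-1/2}$. Thus $\theta=\sqrt2-1$, which gives (2).

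The event that $u_3^2$ is the largest share has probability $1/3$ and lies inside the polytope. So the interaction is the strongest member of the winning triple with limiting probability
$$\frac{1/3}{\sqrt2-1}=\frac{1+\sqrt2}{3}\approx0.805 .$$

For genotypes, each main-effect share has the $\mathrm{Beta}(1,3)$ law and exceeds $1/2$ with probability $1/8$. This gives $\theta=3/4$.

**The hierarchy principle.** Consider numerical covariates and $d=2$. Let $T_s^{\rm S}$, $T_s^{\rm W}$ and $T_s^{\rm N}$ be the maxima of $nR^2$ over models with $s$ simple features under strong, weak and no hierarchy.

**Corollary 1.** *Assume C1–C3, a noise response and a fixed $s\ge2$. Then*
$$\begin{aligned}
T_s^{\rm S}-2sL+s\ln L&\xrightarrow{d}2\sum_{l\le s}\ln\{\pi^{-1/2}/t_l\},\\
T_s^{\rm W}-2sL-(s-2)\ln L&\xrightarrow{d}2\ln(a_s/t_1),\\
T_s^{\rm N}-4sL+s\ln L&\xrightarrow{d}2\sum_{l\le s}\ln\{(8\pi)^{-1/2}/t_l\},
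\end{aligned}$$
*where*
$$a_s=\frac{s^{s/2-1}}{(s-1)!\,\Gamma(s/2)}\,P\Big(\min_{2\le i\le s}W_i\ge\frac1s\Big),\qquad (W_1,\dots,W_s)\sim\mathrm{Dirichlet}(\tfrac12,\dots,\tfrac12).$$
*With probability tending to one, the maximizer under weak hierarchy is a star $\{X_j,X_jX_{k_2},\dots,X_jX_{k_s}\}$.*

*Proof.* Each class contains finitely many shapes, all with $D=s$. By Theorem 2, the winning shape maximizes $v$ and then minimizes the number of components.

Under strong hierarchy, $v\le s$, with equality only for $s$ main effects. With no hierarchy, $v\le2s$, with equality only for $s$ disjoint interactions.

Under weak hierarchy, each interaction brings in at most one covariate that lacks a main effect. Hence $v\le s$, with equality only for disjoint unions of stars, and the single star wins. It has $(s-1)!$ automorphisms. Passing to complements shows that its constraints hold exactly when every interaction has share at least $1/s$. ∎

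Thus weak hierarchy matches the main-effect level $2s\ln p$ to first order, but its best fit to noise is a hub with $s-1$ interactions.

**Consistency of SIGS.** The penalty (5) satisfies D3, with
$$\lambda_n=c\ln n+O(1),\qquad c=1-\frac{\ln\{(M-|s_0|)/(|s_0|+1)\}}{\ln M}\in(0,2].$$

**Corollary 2.** *Assume D1 and D2.*

*(i) Use the penalty (5), and let $\ln p/\ln n\to\kappa\in[0,\infty]$. In the model $Y=\xi_1X_1+\epsilon$, $P(s^*=s_0)\to\Psi(\kappa)$.*

*(ii) Use the penalty (5), let $\ln p/\ln n\to\kappa\ge2$, and suppose that the true model has no interactions. Then $P(s^*=s_0)$ tends to one if $|s_0|$ is even and to zero if $|s_0|$ is odd.*

*(iii) Let $\mathrm{pen}(k)=k\lambda_n$ with $\lambda_n\to\infty$ and $\lambda_n=o(n)$. The method is consistent for every model satisfying D2 if and only if $\liminf\lambda_n/\ln p\ge2$.*

*(iv) If $M$ is replaced by $p$ in (5), the method is consistent for every model satisfying D2.*

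*Proof.* In (i), $M=3$, $c=1$ and $\tau=0$. In (ii), the path removes main effects two at a time. It has a lone step exactly when $|s_0|$ is odd, and then $\tau=0$ and $\kappa/c\ge1$. Part (iii) holds because $\Psi(x)=1$ exactly when $x\le1/2$, and the model in (i) has $\tau=0$. In (iv), the increments lie between $2\ln p-O(1)$ and $2\ln p+\ln n$. ∎

In part (i), the limit is $1$ for $\kappa\le1/2$, is $1/3$ for $\kappa=2/3$, and is $0$ for $\kappa\ge1$.

Theorem 1 of Luo and Chen (2021) asserts $P(s^*=s_0)\to1$ under their conditions A1–A3 and B1–B3. All six hold in the model $Y=X_1+\epsilon$ with independent random signs as covariates, normal errors and $p=n$:

- The growth and signal conditions A1 and B1 hold because the model is fixed.
- The eigenvalue and moment conditions A2 and A3 hold because the features are orthonormal and bounded.
- B2 and B3 require irrelevant features to be less correlated with the population residual than the best relevant feature not yet selected. Here the former correlations are zero and the latter is positive.

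The theorem therefore fails as stated. Reading (4) without the logarithm does not rescue it, since the first triple would then cost order $n^2$ and be refused. The difficulty is that (5) counts only the features in $\mathcal Z^*$, although two of them came from a search over $p$ candidates. Part (iv) repairs this under D1 and D2. We have not proved the repair for correlated covariates or a growing $s_0$.

## Supplement: technical proofs

Throughout, $L=\ln p$, $z_F=U_F^\top\boldsymbol\epsilon/\sigma$ and
$$Q_F=z_F^\top G_F^{-1}z_F=\|P_F\boldsymbol\epsilon\|^2/\sigma^2 .$$

We use the following consequence of Theorem 1.1 of Zaitsev (1987) and Strassen's theorem (Dudley, 2002, Section 11.6). Cai et al. (2013) used the same inequality for other maxima.

**Coupling inequality.** *Consider a sum of independent mean-zero vectors in $\mathbb R^q$, each of norm at most $b$. For every $h>0$, it can be coupled with a centered normal vector of the same covariance so that their distance exceeds $h$ with probability at most $c_1\exp\{-h/(c_2b)\}$. The constants $c_1,c_2$ depend only on $q$.*

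### S1 Two lemmas

Assume C1–C3 and a noise response. If the errors are not normal, replace $\epsilon_i$ by $\epsilon_i1\{|\epsilon_i|\le C\sqrt{\ln n}\}$ minus its mean, and $\sigma$ by the new standard deviation. For large $C$, with probability tending to one this changes $\boldsymbol y$ only by a constant vector, which affects no $R^2$. We may thus assume that the errors are normal or bounded by $O(\sqrt{\ln n})$.

**Lemma 1.** *Fix $m$, $K$ and $a>0$. The following hold uniformly over $|F|\le m$.*

*(i) $P(Q_F\ge2aL)\le p^{-a+o(1)}$.*

*(ii) If the features of $F$ are pairwise separated, then $Q_F=\{1+O(\nu)\}\|z_F\|^2$. Moreover, $z_F$ can be coupled with a standard normal vector $g$ so that $\|z_F-g\|=o(L^{-1/2})$ and $\|g\|^2=O(L)$, outside an event of probability $O(p^{-K})$.*

*Proof.* We may take $K>a$. There is a coupling with $\|z_F-G_F^{1/2}g\|=o(L^{-1/2})$ outside an event of probability $O(p^{-K})$. This is immediate for normal errors. Otherwise, by C3, $z_F$ is a sum of independent vectors of norm at most $b=o(L^{-3/2})$, and we apply the coupling inequality with $h=c_2KbL$.

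By C2, $Q_F^{1/2}\le\|g\|+o(1)$ under this coupling, and the chi-square tail gives (i). In (ii), $G_F=I+O(\nu)$. Also $\|g\|^2=O(L)$ outside an event of probability $p^{-K}$, and $\nu\sqrt L=o(L^{-1/2})$. ∎

Call a copy *spread* if no two of its covariates are neighbors. Call two copies *apart* if no covariate of one equals or neighbors a covariate of the other. The features of mutually apart spread copies are pairwise separated.

By Lemma 1(i) and a union bound, $\max_{|F|\le m}Q_F=O_P(L)$. The sample variance of the errors is $\sigma^2\{1+O_P(n^{-1/2})\}$. Since $L=o(\sqrt n)$ and $\nu L\to0$, for any fixed shape we get
$$nR^2(\mathcal Z)=\|z_{\mathcal Z}\|^2+o_P(1)\quad\text{uniformly over spread copies.} \tag{6}$$
There are at most $p^{v-1+o(1)}$ other copies. So, by Lemma 1(i), with probability tending to one,
$$nR^2(\mathcal Z)\le(2v-1)L\quad\text{for all copies that are not spread.} \tag{7}$$

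For $\delta>0$, let $\Delta_\delta(\mathcal H)$ be the set of $w$ such that $w_f\ge\delta$ for all $f$ and $w(A)\le|A|/v-\delta$ for all nonempty proper $A$. Fix real numbers $x_1<x_2$. Call a spread copy of a connected shape $\mathcal H$ a *hit* if
$$\|z_{\mathcal Z}\|^2-b_{\mathcal H}\in(x_1,x_2]\quad\text{and}\quad w(\mathcal Z)\in\Delta_\delta(\mathcal H).$$

**Lemma 2.** *Fix $k\ge2$ connected shapes, with repetition allowed. The expected number of $k$-tuples $(\mathcal Z_1,\dots,\mathcal Z_k)$ of distinct hits of these shapes that are not mutually apart tends to zero.*

*Proof.* After reordering, assume that $\mathcal Z_1$ and $\mathcal Z_2$ are not apart. Let $v_i$ be the number of covariates of $\mathcal Z_i$. For $i\ge2$, let $A_i$ be the set of those that equal or neighbor a covariate of an earlier copy. Let $F_i$ be the set of features of $\mathcal Z_i$ not contained in $A_i$.

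Every feature of $F_i$ contains a covariate outside $A_i$, so it is separated from all features of the earlier copies. Given those copies and $|A_i|$, there are at most $p^{v_i-|A_i|+o(1)}$ choices of $\mathcal Z_i$. If $\mathcal Z_i$ is a hit, the constraint on $w(A_i)$ gives
$$\|z_{F_i}\|^2\ge2\big[v_i-|A_i|+\delta\,1\{0<|A_i|<v_i\}-o(1)\big]L. \tag{8}$$

We claim that the pairs $(\mathcal Z_1,\mathcal Z_2)$ fall into finitely many classes, each having numbers $u$ and $\eta>0$ with the following property. The class contains at most $p^{u+o(1)}$ pairs, and for large $n$ two hits imply
$$Q_{\mathcal Z_1\cup\mathcal Z_2}\ge2(u+\eta)L. \tag{9}$$

*Case 1: $|A_2|<v_2$.* The set $A_2$ is nonempty. Take $u=v_1+v_2-|A_2|$. Since $Q_{\mathcal Z_1\cup\mathcal Z_2}\ge Q_{\mathcal Z_1\cup F_2}$, (9) follows from Lemma 1(ii) and (8). The same argument applies with the two copies interchanged.

In the remaining cases, every covariate of either copy equals or neighbors a covariate of the other. We take $u=\min(v_1,v_2)$.

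*Case 2: $v_1\ne v_2$.* The larger copy alone gives $Q_{\mathcal Z_1\cup\mathcal Z_2}\ge2\{u+1-o(1)\}L$.

*Case 3: $v_1=v_2$.* Put $F_0=\mathcal Z_1\cap\mathcal Z_2$, $F'=\mathcal Z_1\setminus F_0$ and $F''=\mathcal Z_2\setminus F_0$. For two hits, $\|z_{F'}\|^2-\|z_{F''}\|^2=o(L)$. One of $F',F''$ is nonempty and every share is at least $\delta$. Hence both squared norms exceed $\delta L$ for large $n$, and both sets are nonempty.

The Gram matrices of $\mathcal Z_1$ and $\mathcal Z_2$ are $I+O(\nu)$. So C2 gives $\|U_{F'}^\top U_{F''}\|\le\rho$ for a constant $\rho<1$. Use the inequality $z^\top G^{-1}z\ge2t^\top z-t^\top Gt$ with
$$t=\big(z_{F_0},\ z_{F'}/(1+\rho),\ z_{F''}/(1+\rho)\big).$$
It yields
$$Q_{\mathcal Z_1\cup\mathcal Z_2}\ge\|z_{F_0}\|^2+\frac{\|z_{F'}\|^2+\|z_{F''}\|^2}{1+\rho}-o(1)\ge2uL+\frac{1-\rho}{1+\rho}\,\delta L-o(L).$$
This proves the claim.

Now let $F=\mathcal Z_1\cup\mathcal Z_2\cup F_3\cup\dots\cup F_k$. Up to $O(\nu)$, the matrix $G_F$ is block diagonal with blocks $G_{\mathcal Z_1\cup\mathcal Z_2}$ and $I$. By C2,
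$$Q_F=\{1+O(\nu)\}\Big(Q_{\mathcal Z_1\cup\mathcal Z_2}+\sum_{i\ge3}\|z_{F_i}\|^2\Big).$$
Fix the class of the pair and the sizes $|A_i|$, and put $u'=u+\sum_{i\ge3}(v_i-|A_i|)$. There are at most $p^{u'+o(1)}$ such tuples. By (8), (9) and Lemma 1(i), each consists of hits with probability at most $p^{-u'-\eta/2+o(1)}$. Summing over the finitely many possibilities completes the proof. ∎

### S2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By (6) and (7), it suffices to consider spread copies, with $\|z_{\mathcal Z}\|^2$ in place of $nR^2(\mathcal Z)$. We treat finitely many non-isomorphic shapes at once. A *rectangle* for $\mathcal H$ is a set $B=(x_1,x_2]\times E$, where $x_2\le\infty$ and $E$ has a $\Pi_{\mathcal H}$-null boundary. Put
$$\Lambda(B)=c_{\mathcal H}(e^{-x_1/2}-e^{-x_2/2})\,\Pi_{\mathcal H}(E).$$

*Step 1: copies that are apart.* For a standard normal $g\in\mathbb R^D$, the variable $\|g\|^2$ is independent of the shares, which have law $\Pi_{\mathcal H}$. The chi-square tail gives
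$$p^vP(\|g\|^2>b_{\mathcal H}+x)\to\frac{v^{D/2-1}}{\Gamma(D/2)}\,e^{-x/2}.$$
Take $k$ mutually apart spread copies, and apply Lemma 1(ii) to their union with $K>\sum_iv_i$. The coupling changes each squared norm by $o(1)$, and it changes the shares by $o(1)$ when that squared norm is of order $L$. We can therefore bound the probability of given rectangles by the normal probabilities of slightly smaller and slightly larger ones.

The number of such tuples is $\{1+o(1)\}\prod_ip^{v_i}/\mathrm{aut}(\mathcal H_i)$. Hence the expected number of mutually apart tuples whose $i$th point falls in $B_i$ for every $i$ tends to $\prod_i\Lambda(B_i)$. This includes the case $k=1$.

*Step 2: inside the polytope.* Take disjoint rectangles with $x_2<\infty$ and $E\subset\Delta_\delta(\mathcal H)$. By Step 1 and Lemma 2, all mixed factorial moments of their counts converge to the corresponding products of the $\Lambda(B)$. The counts therefore converge to independent Poisson variables with means $\Lambda(B)$.

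*Step 3: outside the polytope.* Suppose that a spread copy has $\|z_{\mathcal Z}\|^2>b_{\mathcal H}+x_1$ and $w(A)\ge|A|/v+\delta$ for some $A$. For large $n$, the set $F$ of its features contained in $A$ then satisfies $Q_F\ge(2|A|+\delta)L$. For each $A$ there are at most $p^{|A|}$ such sets $F$. By Lemma 1(i), the probability that such a copy exists is at most $p^{-\delta/2+o(1)}$.

*Step 4: the boundary.* Let $N_\delta$ be the set of shares covered by neither Step 2 nor Step 3. As $\delta\downarrow0$, it decreases to a set on which either some $w_f=0$, or $w(A)=|A|/v$ for a nonempty proper $A$. This set is $\Pi_{\mathcal H}$-null, because each such $w(A)$ is identically zero or has a beta law. For the same reason, $N_\delta$ and $\Delta_\delta(\mathcal H)$ have null boundaries for small $\delta$.

By Step 1, the expected number of points in $(x_1,\infty]\times N_\delta$ tends to $c_{\mathcal H}e^{-x_1/2}\Pi_{\mathcal H}(N_\delta)$. The expected number above $x_2$ tends to $c_{\mathcal H}e^{-x_2/2}$. Let $\delta\downarrow0$ and $x_2\uparrow\infty$. It follows that the counts in any finite family of disjoint rectangles converge to independent Poisson variables, with means given by (3).

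This proves the joint convergence of the point processes. The statements on the maximum and its shares follow from the product form of (3). ∎

*Proof of Theorem 2.* Lemma 2, (7) and Steps 3 and 4 give one further fact. For each fixed $x$, with probability tending to one, all copies of $\mathcal H_1,\dots,\mathcal H_q$ with $nR^2>b_{\mathcal H_i}+x$ are spread and mutually apart.

By (6), the value of $nR^2$ for a spread copy of $\mathcal H$ is the sum of the values for its components, up to a uniform $o_P(1)$. The components are distinct copies. So this sum is at most the total, over $i$, of the $r_i$ largest values for $\mathcal H_i$.

With probability tending to one, the copies attaining these largest values are spread and mutually apart. Their union is then a spread copy of $\mathcal H$, which attains the bound. By (7), the other copies are irrelevant. Finally, by Theorem 1, the ordered centered values for $\mathcal H_i$ converge jointly to $2\ln\{\theta(\mathcal H_i)c_{\mathcal H_i}/t_{i,l}\}$, $l\ge1$. ∎

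### S3 Proof of Theorem 3

Let $V$ be the finite set of covariates occurring in $s_0$. Let $\boldsymbol x_f$ be the vector of observed values of $f$, and put $\delta_n=\sqrt{L/n}$.

Under D1, the simple features are orthonormal in the population. By Hoeffding's inequality and sub-Gaussianity, their sample means, sample covariances and sample covariances with $\boldsymbol\epsilon$ are uniformly within $O_P(\delta_n)$ of the population values. Hence C1–C3 hold with the empty graph, with probability tending to one, and the preceding results apply to the response $\boldsymbol\epsilon$. Uniformly over sets $F$ of bounded size,
$$Q_F=\sum_{f\in F}z_f^2+o_P(1), \tag{10}$$
and the residual of $\boldsymbol y$ on $F$ is
$$\tilde{\boldsymbol y}=\boldsymbol\epsilon+\sum_{f\in s_0\setminus F}\xi_f\boldsymbol x_f+\boldsymbol r_F. \tag{11}$$
Here $\boldsymbol r_F$ is a combination of $\mathbf 1$ and the $\boldsymbol x_f$, $f\in F$, with coefficients $O_P(\delta_n)$. If $F$ involves only $V$, the coefficients are $O_P(n^{-1/2})$. The assertions below hold with probability tending to one.

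*Step 1: the path.* By (11), uniformly in $j$ and $k$,
$$n^{-1}\|P_{\mathcal Z_{jk}}\tilde{\boldsymbol y}\|^2=\sum_{f\in(s_0\setminus F)\cap\mathcal Z_{jk}}\xi_f^2+o_P(1).$$
By D2, the search therefore follows the population path.

Adding a triple with $\ell$ new simple features to a bounded number $m$ of triples raises the penalty in (4) by
$$\ell\ln n+\Big(2-\frac{\ln n}{\ln N}\Big)\ln\frac{N-m}{m+1}\ \in\ \big[(\ell-1)\ln n+4L-O(1),\ 3\ln n+4L\big]. \tag{12}$$
This is $o(n)$, whereas each step of the path lowers $n\ln\mathrm{RSS}$ by an amount of order $n$. So every step of the path is accepted.

*Step 2: the first procedure stops.* Once $s_0\subset\mathcal Z^*$, (10) shows that adding a set $F'$ of new features lowers $n\ln\mathrm{RSS}$ by $\sum_{f\in F'}z_f^2+o_P(1)$.

If $\ell\ge2$, Theorem 1 bounds this by $4L+\ln L+O_P(1)$. That is less than (12), because $\ln L\le\frac14\ln n$ for large $n$.

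If $\ell=1$, the new feature is the product of two covariates already selected, at most one of which is outside $V$. There are $O(p)$ such products. By Lemma 1(i), the decrease is at most $\{2+o_P(1)\}L$, which is again less than (12). Hence the next triple is refused.

*Step 3: the partner.* Suppose there is a lone step, for $X_j$. The features selected before it involve only $V$. Let $\boldsymbol e=(I-P_{\{j\}})\tilde{\boldsymbol y}$, and let $\boldsymbol\mu$ be the sum of $\xi_f\boldsymbol x_f$ over the features that remain after this step. By (11),
$$e_i=\epsilon_i+\mu_i+O_P(n^{-1/2})\quad\text{uniformly in }i.$$
The variable $\mu_i$ has mean zero and variance $\tau^2$, and it does not involve $X_{ij}$. Define
$$A_k=\frac1{\sqrt n}\sum_ie_iX_{ik}\binom1{X_{ij}},\qquad B_k=\frac1{\sqrt n}\sum_i\epsilon_iX_{ik}\binom1{X_{ij}}.$$
Since $\boldsymbol e$ is orthogonal to $\mathbf 1$ and $\boldsymbol x_j$, uniformly in $k\ne j$,
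$$\|P_{\mathcal Z_{jk}}\tilde{\boldsymbol y}\|^2=\|P_{\{j\}}\tilde{\boldsymbol y}\|^2+\|A_k\|^2\{1+O_P(\delta_n)\}. \tag{13}$$
For $k\in V\setminus\{j\}$, we have $A_k=O_P(1)$, because neither $X_k$ nor $X_jX_k$ occurs in $\boldsymbol\mu$.

Now condition on $\boldsymbol\epsilon$ and on the covariates in $V$. The vectors $(A_k,B_k)$, $k\notin V$, are then i.i.d. Each is a sum of independent mean-zero terms whose norms are at most $b=O_P(\sqrt{\ln n/n})$. Their common covariance is $\Sigma_n=\Sigma+O_P(n^{-1/2})$, where
$$\Sigma=\begin{pmatrix}\sigma^2+\tau^2&\sigma^2\\ \sigma^2&\sigma^2\end{pmatrix}\otimes I_2 .$$
Apply the coupling inequality independently for each $k$, with $h=2c_2bL$. Then use $\|\Sigma_n^{1/2}-\Sigma^{1/2}\|\le\|\Sigma_n-\Sigma\|^{1/2}$. This gives i.i.d. $N(0,\Sigma)$ vectors $(A_k^\circ,B_k^\circ)$ with
$$\max_{k\notin V}\|(A_k,B_k)-(A_k^\circ,B_k^\circ)\|=O_P\big(L\sqrt{\ln n/n}+n^{-1/4}\sqrt L\big)=o_P(L^{-1/2}).$$
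Thus the last term of (13) equals $\|A_k^\circ\|^2+o_P(1)$, uniformly in $k\notin V$.

The variables $\|A_k^\circ\|^2$ are i.i.d. exponential. Their maximum is $2(\sigma^2+\tau^2)L+O_P(1)$, and the gap between the two largest has a fixed exponential law. Hence the selected partner is the index $k^*\notin V$ that maximizes $\|A_k^\circ\|$. In particular, $|\mathcal Z^*|=M$.

The direction of $A_{k^*}^\circ$ is uniform on the circle. Put $\omega=\sigma^2/(\sigma^2+\tau^2)$. The vectors $B_k^\circ-\omega A_k^\circ$ are independent of all the $A_l^\circ$, so $B_{k^*}^\circ-\omega A_{k^*}^\circ=O_P(1)$. Centering and normalizing the two features changes $B_{k^*}$ by $o_P(1)$. Therefore
$$\big(z_{\{k^*\}},\,z_{\{j,k^*\}}\big)=\sqrt{2\omega L}\,(\cos\phi,\sin\phi)+O_P(1), \tag{14}$$
where $\phi$ is uniform on $[0,2\pi)$.

*Step 4: the second procedure.* By (11) and D3, its first $|s_0|$ steps select and accept the features of $s_0$. If no feature is left, then $s^*=s_0$. Otherwise, by (10), the next candidate lowers $n\ln\mathrm{RSS}$ by
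$$\max_{f\in\mathcal Z^*\setminus s_0}z_f^2+o_P(1).$$
The procedure never deletes a feature, so $s^*=s_0$ exactly when this quantity does not exceed $\lambda_n$.

Features that involve only $V$ have $z_f=O_P(1)$, and $\lambda_n\to\infty$. This settles the case without a lone step.

With a lone step, (14) shows that the quantity above is $2\omega L\max(\cos^2\phi,\sin^2\phi)\{1+o_P(1)\}$. The maximum has the law of $\cos^2\phi'$ with $\phi'$ uniform on $[0,\pi/4]$. Hence
$$P\{2x\max(\cos^2\phi,\sin^2\phi)\le1\}=\Psi(x).$$
The function $\Psi$ is continuous on $[0,\infty]$. The assertion follows along every subsequence on which $\omega L/\lambda_n$ converges in $[0,\infty]$, and therefore along the whole sequence. ∎
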